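# P-Values for Collinear Regression without the Screening Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares p-values are valid for every coefficient vector, but they lose power as the number of variables $p$ approaches the sample size $n$. Meinshausen, Meier and Bühlmann (2009) observed that sample splitting can then do better. Its error control, however, presupposes that a screening step retains all active variables. We determine how much can be gained without such an assumption. Consider an incoherent design with variance inflation factor $v$, and $p^a$ coefficients of size $\sigma\sqrt{2r\log p}$. A procedure that controls the family-wise error for all coefficient vectors can find almost all active variables if $r>\max\{1,va/4\}$, and all of them if $r>\max\{(1+\sqrt a)^2,va\}$. Neither bound can be lowered, and we obtain the exact exponent of the number of missed variables in between. To first order, collinearity is thus free at every sparsity level if and only if $v\le4$, which for Gaussian designs means $p/n\le3/4$. The optimum is attained by splitting the variables instead of the observations. Reweighting the Bonferroni procedure does not attain it.

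## 1 Introduction

The multi-split method of Meinshausen, Meier and Bühlmann (2009), which extends a proposal of Wasserman and Roeder (2009), was designed for regression with $p\gg n$. Section 4.4 of their paper reports a side finding for $p<n$. When $n/p$ is below about 1.5, or the variables are strongly correlated, the method detects more active variables than least squares on the whole sample. Their explanation is that screening removes most of the variance inflation.

The two competitors do not offer the same guarantee. Least squares is valid for every coefficient vector, while sample splitting needs the screened set to contain the true model. It is natural to ask how much of the advantage remains if the stronger guarantee is required. For a single coefficient, very little does: with known noise level, no valid test beats the one-sided least squares test. We show that the answer for multiple testing is quite different.

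Several methods exploit sparsity while keeping exact validity for $p<n$. For the false discovery rate (FDR) there are knockoffs (Barber and Candès, 2015), conditional calibration (Fithian and Lei, 2022) and the two-stage tests of Sarkar and Tang (2021). Li and Fithian (2021) bound the power of all knockoff methods. Hoff and Yu (2019) and Sengupta and Janson (2024) improve inference on one coefficient by using the projection of the response on the other variables.

Closest to the present work is the co-sufficient weighting of Sengupta and Janson (2026). It gives weighted procedures of Holm type that provably control the family-wise error rate (FWER) and gain much power in sparse simulations. The idea that sparsity can improve exact FWER control is therefore not new. Our subject is the limit of such improvements over *all* valid procedures when the number of active variables grows polynomially. To our knowledge this limit has not been determined.

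We find the limit and give a method that attains it. Power is described by a phase diagram, as in Genovese et al. (2012). Besides the familiar boundary for orthogonal designs, the diagram has a second boundary, which is the price of validity for all coefficient vectors. Weighting rules, in the sense of Section 4, miss its detection threshold by a factor of four.

Section 2 introduces the method. Section 3 states its error control, its power and the matching lower bound. Section 4 compares it with other procedures, and Section 5 treats general correlation and the power of the FDR version. All proofs are collected in the appendix.

## 2 Variable Splitting and Selection under Collinearity

Let
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ is a fixed $n\times p$ matrix of rank $p<n$ whose columns $X_j$ have unit length. Write $S=\{j:\beta_j\ne0\}$ and $N=S^c$. Put
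$$\Sigma=X^TX,\qquad \Omega=\Sigma^{-1},\qquad v_j=\Omega_{jj}\ge1,$$
so that $v_j$ is the variance inflation factor of variable $j$. Let $T_j=\hat\beta_j/(\hat\sigma\sqrt{v_j})$ be the usual t-statistic in the full model, and $\tilde P_j$ its two-sided p-value.

We call a selection procedure $\hat S$ *valid at level $\alpha$* if
$$\mathbb P_{\beta,\sigma}[\hat S\cap N\neq\emptyset]\le\alpha\qquad\text{for all }\beta\in\mathbb R^p,\ \sigma>0 .$$

### 2.1 FWER control with sample splitting

Sample splitting chooses a set $\tilde S$ on half of the observations and fits the model $\tilde S$ on the other half. This has two benefits. The multiplicity drops from $p$ to $|\tilde S|$, and the smaller model has less variance inflation.

Only the second benefit needs the screening property $\tilde S\supseteq S$. If an active variable is dropped, the tests for variables correlated with it are no longer centred. We therefore give up the second benefit and keep the full-model statistics $T_j$. It turns out that the first benefit is available without setting any observations aside.

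### 2.2 FWER control with the new variable-split method

For $G\subseteq\{1,\dots,p\}$, let $\Pi_{-G}$ be the projection on the span of the columns outside $G$. The statistics $T_j$, $j\in G$, depend only on $(I-\Pi_{-G})Y$, so they are independent of $\Pi_{-G}Y$. Under collinearity and sparsity, $\Pi_{-G}Y$ is nevertheless informative about $\beta_G$, and it can take the role of the first half of the sample.

Fix a partition of the variables into $K$ groups, depending on $X$ only. Fix also a number $B$ of screening steps, each assigned to one group. Put $c=\alpha/(5B)$, and let $t_c$ be the upper $c$-quantile of the $t_{n-p}$ distribution.

For $b=1,\dots,B$, with $G$ the group of step $b$:

1. Using only $X$ and $\Pi_{-G}Y$, choose a set $\tilde S^{(b)}\subseteq G$ and signs $\eta_j\in\{-1,1\}$ for its members.
2. *Count rule.* Let $M$ be the number of $l\in\tilde S^{(b)}$ with $\tilde P_l>c$. Select $j\in\tilde S^{(b)}$ if
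$$\max\{1,M\}\,\tilde P_j\le c. \tag{1}$$
3. *Mirror rule.* Also select $j\in\tilde S^{(b)}$ if
$$\tfrac12\Big(\eta_jT_j+\min_{l\in\tilde S^{(b)}}\eta_lT_l\Big)>t_c. \tag{2}$$

Let $\hat S_{var}$ be the set of variables selected in at least one step. This set increases with $\alpha$, and the infimum of the levels at which $j$ is selected is an adjusted p-value.

The mirror rule contains no factor for the size of $\tilde S^{(b)}$. It only asks that a statistic beat the mirror image of the worst statistic in the set by a fixed margin. If the set contains many noise variables, one of them will be far out on the wrong side, and this raises the bar by the right amount.

The ingredients have precedents. Folds of hypotheses appear in the cross-weighting of Ignatiadis and Huber (2021). Rule (1) is an adaptive Bonferroni rule of the kind studied by Blanchard and Roquain (2009). Statistics with the wrong sign serve as controls for the FDR in Barber and Candès (2015). Their argument needs independent null signs, whereas (2) controls the FWER under any correlation.

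For the power results we use the following default choices.

*The partition.* We require, for every group $G$ and every $j\in G$,
$$\sum_{l\in G,\,l\ne j}\Omega_{jl}^2\le 2\|\Omega\|^2/K, \tag{3}$$
where $\|\cdot\|$ is the operator norm. Local search as in Lovász (1966) finds such a partition. If $j$ violates (3), move it to the group for which the sum is smallest. The sum of $\Omega_{jl}^2$ over pairs within groups is at most $p\|\Omega\|^2$, and each move lowers it by more than $\|\Omega\|^2/K$. Hence at most $pK$ moves are needed.

*The screening.* For $j\in G$ let $\tilde u_j=\Pi_{-G}X_j/\|\Pi_{-G}X_j\|$, with $0/0=0$. Put $U_j=\tilde u_j^TY$, and let $\eta_j$ be its sign, taken as $1$ if $U_j=0$. Each group contributes the $K$ sets
$$\Big\{j\in G:\ |U_j|\ge \frac iK\max_{l\in G}|U_l|\Big\},\qquad i=0,\dots,K-1, \tag{4}$$
so that $B=K^2$. No step is randomized, and there is no p-value lottery.

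### 2.3 FDR control with the variable-split method

Define
$$P_j^*=B\,\tilde P_j\min\{|\tilde S^{(b)}|:\ j\in\tilde S^{(b)}\},$$
with $\min\emptyset=\infty$ and without truncation at 1. Put $q'=q/\sum_{i=1}^p i^{-1}$, and let $h$ be the largest $i$ with $P^*_{(i)}\le iq'$. Then $\hat S_{var;FDR}=\{j:P_j^*\le hq'\}$, and nothing is selected if there is no such $i$. This is the step-up rule of Benjamini and Yekutieli (2001), in the form used by Meinshausen et al. (2009).

## 3 Error Control and Optimal Power

### 3.1 Assumptions

Error control needs nothing beyond the Gaussian linear model. For power, we let $p\to\infty$ and use the following conditions on the design.

- **(D1)** *Conditioning:* the eigenvalues of $\Sigma$ lie in $[1/C,C]$ for a constant $C$, and $(n-p)/\log p\to\infty$.
- **(D2)** *Variance inflation:* $\max_j|v_j-v|\to0$ for some $v>1$.
- **(D3)** *Incoherence:* $\max_{j\neq l}|\Sigma_{jl}|\to0$.

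The standard example is a matrix of independent Gaussian entries with normalized columns and $p/n\to\rho\in(0,1)$. With probability tending to one it satisfies (D1)–(D3), with $v=1/(1-\rho)$.

Power is evaluated in the usual model of rare and weak signals. Fix $a\in(0,1)$ and $r>0$. The set $S$ is uniformly distributed over the subsets of size $s=\lceil p^a\rceil$, and
$$\beta_j=\pm\sigma\sqrt{2r\log p},\qquad j\in S,$$
with independent symmetric signs. In statements about power, probabilities include the draw of $\beta$. The variable-split method is used with (3) and (4), where $K\to\infty$ and $K/\alpha=p^{o(1)}$. It does not know $\sigma$, $a$ or $r$.

### 3.2 FWER and FDR control

**Theorem 3.1.** *For every design of rank $p<n$, every partition and every screening rule in Step 1, the procedure $\hat S_{var}$ is valid at level $\alpha$. The false discovery rate of $\hat S_{var;FDR}$ is at most $q$ for all $\beta$ and $\sigma$.*

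The statement holds in finite samples. Poor screening can cost power but cannot affect the error rate.

### 3.3 Power

Everything is governed by the number
$$d=\min\Big\{\sqrt r-1,\ \ 2\sqrt{r/v}-\sqrt a\Big\}. \tag{5}$$

**Theorem 3.2.** *Assume (D1)–(D3) and $d>0$. For every $\epsilon>0$,*
$$\mathbb P\big[\,|S\setminus\hat S_{var}|\le p^{\,a-d^2+\epsilon}\big]\to1 .$$

No valid procedure has a better exponent.

**Theorem 3.3.** *Assume (D1) and (D2). Let $\hat S$ be valid at a fixed level $\alpha\in(0,1)$. It may be randomized and may use $\sigma$, $a$ and $r$.*

*(i) If $d<0$, then $\limsup\ \mathbb E|\hat S\cap S|/s\le\alpha$.*

*(ii) If $0\le d<\sqrt a$, then for every $\epsilon>0$,*
$$\liminf\ \mathbb P\big[\,|S\setminus\hat S|\ge p^{\,a-d^2-\epsilon}\big]\ge1-\alpha .$$

Power $\alpha$ is trivial, since one can ignore the data and select everything with probability $\alpha$. The best attainable power therefore jumps from trivial to one at
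$$r=\max\{1,\ va/4\}.$$

The constant 4 has a simple explanation. Measure statistics in units of $\sqrt{2\log p}$, and suppose that screening has isolated the active variables and their signs. Their signed t-statistics are centred at $\sqrt{r/v}$, and the smallest is near $\sqrt{r/v}-\sqrt a$. The mirror rule selects a typical one as soon as the sum of these two numbers is positive. Below that point, about $s^{1/4}$ noise variables could hide among the active ones without being noticed, and some of them would look like typical active variables.

The first term in (5) is the one known for orthogonal designs. If error control is needed only within the signal model, thresholding $|X_j^TY|$ at $(1+o(1))\sigma\sqrt{2\log p}$ attains this term under (D1) and (D3), by Lemma A.1. The second term is thus exactly the price of validity for all $\beta$.

For $v\le4$ the second term is never the smaller one. For $v>4$ it raises the detection threshold whenever $a>4/v$.

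### 3.4 Model selection consistency

Comparing $d$ with $\sqrt a$ in the two theorems gives the following.

**Corollary 3.1.** *Assume (D1)–(D3), and put $r_0=\max\{(1+\sqrt a)^2,\ va\}$. If $r>r_0$, the variable-split method with $\alpha=1/\log p$ satisfies $\mathbb P[\hat S_{var}=S]\to1$. If $r<r_0$, every procedure valid at level $\alpha$ satisfies $\limsup\mathbb P[\hat S\supseteq S]\le\alpha$.*

## 4 Comparison with Least Squares and Weighting Rules

The obvious use of a screening statistic is to weight the p-values. We call $\hat S$ a *weighting rule* if, for all data,
$$\sum_{j\in\hat S}\tilde P_j\le p^{o(1)}. \tag{6}$$
The weighted Bonferroni rule $\tilde P_j\le\alpha w_j$ with $\sum_jw_j\le1$ satisfies (6), however the weights depend on the data.

So does the weighted procedure of Holm (1979), if the ratio $R$ of the largest to the smallest positive weight is at most $\exp(p^{o(1)})$. Indeed, if $W_i$ is the weight remaining before the $i$th rejection, the p-value rejected at that stage is at most $\alpha(1-W_{i+1}/W_i)$. These bounds sum to at most $\alpha(1+\log(pR))$. One-sided p-values change the sums by a factor of at most two.

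**Proposition 4.1.** *Assume (D1) and (D2), and let $\hat S$ be a weighting rule. If $r<va$, then $\mathbb E|\hat S\cap S|/s\to0$. If $r<2va$, then $\mathbb P[\hat S\supseteq S]\to0$.*

The table collects the critical values of $r$. The numbers in parentheses evaluate the formulas for a Gaussian design with $p/n=0.9$ and $a=0.4$.

| Procedure | Almost all of $S$ found | All of $S$ found |
|---|---|---|
| Least squares with Bonferroni | $v$ (10) | $v(1+\sqrt a)^2$ (26.6) |
| Valid weighting rules, lower bound | $\max\{1,va\}$ (4) | $\max\{(1+\sqrt a)^2,2va\}$ (8) |
| Variable-split method, optimal | $\max\{1,va/4\}$ (1) | $\max\{(1+\sqrt a)^2,va\}$ (4) |
| Orthogonal design | $1$ (1) | $(1+\sqrt a)^2$ (2.66) |

## 5 Extensions

The Toeplitz designs simulated by Meinshausen et al. (2009) are not incoherent. For $p/n\to\rho<1$ they are covered by the next result.

**Theorem 5.1.** *Assume (D1) and $\limsup\max_jv_j\le v$.*

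*(i) If $r>\max\{1,va\}$, then $\mathbb E|\hat S_{var}\cap S|/s\to1$.*

*(ii) If $r>1-a$, then $\mathbb E|\hat S_{var;FDR}\cap S|/s\to1$ for every fixed $q\in(0,1)$.*

The proof of Theorem 3.3 shows that $r\ge1$ is necessary for every design. Part (i) is therefore sharp whenever $va\le1$. The value $1-a$ in part (ii) is the threshold for independent normal means (Arias-Castro and Chen, 2017). For the FDR, bounded variance inflation thus does not raise the threshold at any sparsity level.

Without incoherence, the term $va$ in part (i) cannot be replaced by a smaller multiple of $va$.

**Proposition 5.1.** *Let $\Sigma$ consist of $2\times2$ diagonal blocks with correlation $\tau\in(0,1)$, so that $v=1/(1-\tau^2)$. If $r<va(1+\tau)/2$, every procedure valid at level $\alpha$ satisfies $\limsup\mathbb E|\hat S\cap S|/s\le\alpha$.*

## 6 Discussion

An advantage over least squares for $p<n$ does not have to rest on the screening property. For Gaussian designs with $n/p\ge4/3$, the entire phase diagram of an orthogonal design is attainable with the finite-sample guarantee of least squares. For smaller $n/p$ and sufficiently many active variables there is a price, and (5) gives it exactly.

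The power results are first-order asymptotics for signals of equal size. We have not tuned the factor $5K^2$, which matters for moderate $p$, and we report no simulations. For designs that satisfy (D1) and (D2) but not (D3), we have only located the detection threshold between $\max\{1,va/4\}$ and $\max\{1,va\}$.

## Appendix A: Proofs

We take $\sigma=1$ and write $\lambda=\sqrt{2\log p}$ and $\zeta_j=\operatorname{sign}(\beta_j)\in\{-1,0,1\}$. "With high probability" means with probability tending to one. Terms $o(1)$ are deterministic and uniform over the variables.

The unit vector $u_j=X\Omega e_j/\sqrt{v_j}$ is orthogonal to every $X_l$ with $l\neq j$, and hence to $\tilde u_j$. It satisfies
$$\hat\beta_j/\sqrt{v_j}=\beta_j/\sqrt{v_j}+u_j^T\varepsilon .$$

Two published results are used.

*Gaussian isoperimetry* (Borell, 1975). If $F$ is 1-Lipschitz and $\mathbb P[F(\varepsilon)\le0]\ge1/2$, then $\mathbb P[F(\varepsilon)>t]\le1-\Phi(t)$ for $t\ge0$.

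*Paving* (Marcus, Spielman and Srivastava, 2015). For every $\epsilon>0$ there is a $K_0$ with the following property. For every symmetric matrix $H$ with zero diagonal, of any size, the index set can be partitioned into at most $K_0$ sets $J$ with $\|H_{JJ}\|\le\epsilon\|H\|$.

### Proof of Theorem 3.1

Fix a step $b$ with group $G$. The pair $(\hat\beta_G,\hat\sigma)$ is a function of $(I-\Pi_{-G})Y$ and is independent of $\Pi_{-G}Y$. We may therefore treat $\tilde S^{(b)}$ and the signs as fixed. Let $N'=\tilde S^{(b)}\cap N$, and assume $m=|N'|\ge1$.

*Count rule.* If $M<m/2$, more than $m/2$ of the null p-values are at most $c$. By Markov's inequality this has probability at most $2c$. If $M\ge m/2$, a false selection requires a null p-value of at most $2c/m$, which has probability at most $2c$.

*Mirror rule.* The function
$$F(\varepsilon)=\tfrac12\Big(\max_{l\in N'}\eta_lu_l^T\varepsilon+\min_{l\in N'}\eta_lu_l^T\varepsilon\Big)$$
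is odd and 1-Lipschitz, and $F(\varepsilon)$ is independent of $\hat\sigma$. A minimum over $\tilde S^{(b)}$ is at most the minimum over $N'$, so a false selection by (2) implies $F(\varepsilon)>t_c\hat\sigma$. Since $t_c>0$, isoperimetry bounds the probability of this event by $\mathbb E[1-\Phi(t_c\hat\sigma)]=c$.

Summing over the steps gives an FWER of at most $5Bc=\alpha$.

*FDR.* By the same independence, step $b$ contributes in expectation at most $x/B$ noise variables with $B|\tilde S^{(b)}|\tilde P_j\le x$. Hence $\sum_{j\in N}\mathbb P[P_j^*\le x]\le x$ for all $x>0$.

The rest follows Theorem 3.3 of Meinshausen et al. (2009). Put $\omega_i=1/(i(i+1))$ for $i<p$ and $\omega_p=1/p$, so that $\sum_{i\ge h}\omega_i=1/h$. The false discovery proportion is at most $\sum_{j\in N}\sum_i\omega_i1\{P^*_j\le iq'\}$. Its expectation is at most $q'\sum_ii\omega_i=q$. ∎

### Three lemmas

**Lemma A.1.** *If $\sum_lm_l^2\le C$ and $\max_l|m_l|\le\kappa$, then in the signal model*
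$$\mathbb P\Big[\Big|\sum_lm_l\zeta_l\Big|>\epsilon\Big]\le2e^{C/\kappa^2}(s/p)^{\epsilon/\kappa}.$$

*Proof.* Let $t=\kappa^{-1}\log(p/s)$ and $f_l=\cosh(tm_l)-1$. Since $(\cosh x-1)/x^2$ increases in $|x|$, we have $f_l\le(m_l/\kappa)^2p/s$. Expanding the product and using $\mathbb P[A\subseteq S]\le(s/p)^{|A|}$ gives
$$\mathbb E\,e^{t\sum m_l\zeta_l}=\mathbb E\prod_{l\in S}(1+f_l)\le\prod_l\Big(1+\frac sp f_l\Big)\le e^{C/\kappa^2}.$$
Apply Markov's inequality to both tails. ∎

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,R)$, where $R$ is an $s\times s$ correlation matrix with $\|R\|\le C$. For an interval $I$, the count $D=\#\{j:\xi_j\in I\}$ satisfies $\operatorname{Var}D\le C\,\mathbb ED$.*

*Proof.* Let $c_k$ be the coefficients of $1_I$ in the orthonormal Hermite basis. Then $\operatorname{Var}D=\sum_{k\ge1}c_k^2\sum_{j,l}R_{jl}^k$. By Schur's inequality for entrywise products, the matrix $(R_{jl}^k)$ has norm at most $C$. Hence $\operatorname{Var}D\le Cs\sum_kc_k^2=C\,\mathbb ED$. ∎

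For the third lemma, put
$$z_j=(x_j,y_j)=(U_j,T_j)/\lambda,\qquad g_j=(\tilde u_j^T\varepsilon,\,u_j^T\varepsilon)/\lambda,$$
$$m_{jl}=\tilde u_j^TX_l,\qquad \Delta_j=\sum_{l\neq j}m_{jl}\zeta_l .$$

**Lemma A.3.** *Assume (D1). With high probability, the following hold for all $j$ and all $w\ge0$.*

*(a) $\#\{l:\|g_l\|\ge w\}\le p^{1-w^2+o(1)}$ and $\#\{l\in S:\|g_l\|\ge w\}\le p^{a-w^2+o(1)}$. In particular, $\max_l\|g_l\|\le1+o(1)$ and $\max_{l\in S}\|g_l\|\le\sqrt a+o(1)$.*

*(b) $z_j=\zeta_j\sqrt r\,\big(\sqrt{1-1/v_j},\ \sqrt{1/v_j}\big)+(\sqrt r\Delta_j,0)+g_j+o(1)$.*

*(c) $|\Delta_j|\le2/(1-a)$. Under (D2) and (D3), $\Delta_j=o(1)$.*

*(d) $\tilde P_j=p^{-y_j^2+o(1)}$ and $t_c=o(\lambda)$.*

*(e) Let $\tilde S_j$ be the smallest of the sets (4) that contains $j$. Every $l\in\tilde S_j$ has $|x_l|\ge|x_j|-o(1)$.*

*Proof.* (a) The vectors $\tilde u_l$ and $u_l$ are orthogonal and have length at most one, so $\mathbb P[\|g_l\|\ge w]\le p^{-w^2}$. Moreover, $S$ is independent of $\varepsilon$. Apply Markov's inequality on an arbitrarily fine finite grid in $[0,2]$ and use monotonicity in $w$. For $w>2$ the counts vanish.

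(b) Let $j\in G$. By (3), $\Omega_{GG}e_j=v_je_j+f$ with $\|f\|\le C\sqrt{2/K}$. Since $\|(\Omega_{GG})^{-1}\|\le C$,
$$\|(\Omega_{GG})^{-1}e_j-e_j/v_j\|\le C^2\sqrt{2/K}=o(1). \tag{7}$$
The Schur complement formula gives $X_G^T(I-\Pi_{-G})X_G=(\Omega_{GG})^{-1}$. Therefore
$$X_j^T\Pi_{-G}X_l=\begin{cases}\Sigma_{jl}-((\Omega_{GG})^{-1})_{jl},& l\in G,\\ \Sigma_{jl},& l\notin G.\end{cases} \tag{8}$$
In particular, $m_{jj}=\|\Pi_{-G}X_j\|=\sqrt{1-1/v_j}+o(1)$, which gives the first coordinate in (b). The second follows from (a) and from $\hat\sigma\to1$ in probability.

(c) We have $\sum_lm_{jl}^2\le C$ and $|m_{jl}|\le1$. Lemma A.1 with $\kappa=1$ and a union bound give the first claim. Under (D2) and (D3), $m_{jj}$ is bounded away from zero, and (7) and (8) give $\max_{l\neq j}|m_{jl}|\to0$. For each fixed $\epsilon>0$, apply Lemma A.1 with $\kappa=\epsilon(1-a)/2$.

(d) The $t_\nu$ density is proportional to $(1+x^2/\nu)^{-(\nu+1)/2}$. Its tail therefore has logarithm $-(1+o(1))x^2/2$ when $x\to\infty$ and $x^2/\nu\to0$. The $y_j$ are bounded and $c=p^{-o(1)}$, so both claims follow.

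(e) By (a)–(c), $\max_l|x_l|$ is bounded. On this scale the thresholds in (4) have spacing $O(1/K)$. ∎

### Proof of Theorem 3.2

Put $\mu=(\mu_1,\mu_2)=\big(\sqrt{r(1-1/v)},\sqrt{r/v}\big)$, so that $\|\mu\|=\sqrt r$. Work on the event of Lemma A.3, where $z_l=\zeta_l\mu+g_l+o(1)$ for all $l$. Fix $0<t<\min\{d,\mu_2\}$. We claim that, for large $p$, every $j\in S$ with $\|g_j\|\le t$ is selected.

The claim proves the theorem, because by (a) at most $p^{a-t^2+o(1)}$ active variables are then missed. If $d\le\sqrt a$, then $2\mu_2\ge d+\sqrt a\ge2d$, and $t$ can be taken arbitrarily close to $d$. If $d>\sqrt a$, then $\mu_2>\sqrt a$. We can then take $t>\sqrt a$, and nothing is missed.

To prove the claim, take such a $j$ and assume by symmetry that $\zeta_j=1$. By the choice of $t$, there is a constant $\gamma>0$ with
$$\|z_j\|^2\ge1+\gamma,\qquad y_j\ge\mu_2-t-o(1)\ge\max\{0,\sqrt a-\mu_2\}+\gamma. \tag{9}$$

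*Case $v\ge2$.* We apply the mirror rule to $\tilde S_j$. Here $\mu_1\ge\mu_2$, so
$$x_j\ge\mu_1-t-o(1)\ge\max\{0,\sqrt a-\mu_1\}+\gamma, \tag{10}$$
and $\eta_j=1$. There are three kinds of variables $l$ to consider.

- Let $l\in\tilde S_j\cap N$. By (a), (e) and (9),
$$y_l^2\le1-x_l^2+o(1)\le1-x_j^2+o(1)\le y_j^2-\gamma+o(1).$$
Since $y_j$ is bounded, $y_j-|y_l|$ exceeds a positive constant.
- Let $l\in S$ with $\eta_l=\zeta_l$. Then $\eta_ly_l\ge\mu_2-\sqrt a-o(1)$ by (a). Hence $y_j+\eta_ly_l\ge\gamma-o(1)$ by (9).
- Let $l\in S$ with $\eta_l=-\zeta_l$. Then $|x_l|=-\zeta_lx_l\le\sqrt a-\mu_1+o(1)$. By (10) and (e), $l\notin\tilde S_j$.

The left side of (2) is thus at least a positive multiple of $\lambda$, while $t_c=o(\lambda)$. So $j$ is selected.

*Case $v<2$.* We apply the count rule to $\tilde S_j$. By (a) and (e), this set contains at most $p^{1-x_j^2+o(1)}$ noise variables. An active $l$ with $\tilde P_l>c$ has $y_l=o(1)$ by (d), and hence $\|g_l\|\ge\mu_2-o(1)$. There are at most $p^{a-\mu_2^2+o(1)}$ such variables. Therefore
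$$\max\{1,M\}\tilde P_j\le p^{o(1)}\Big(p^{-y_j^2}+p^{1-\|z_j\|^2}+p^{a-\mu_2^2-y_j^2}\Big).$$
By (9), the first two exponents lie below a negative constant. For the third it suffices to show $\mu_2^2+(\mu_2-t)^2\ge1$, because $a<1$.

This is clear if $\mu_2\ge1$. Otherwise, $1<\sqrt r\le\sqrt2\mu_2$ and $t<\sqrt r-1$ give $\mu_2-t>1-(\sqrt2-1)\mu_2>0$. Finally,
$$\mu_2^2+\big(1-(\sqrt2-1)\mu_2\big)^2-1=2(\sqrt2-1)\,\mu_2\,(\sqrt2\mu_2-1)\ge0 .$$
Since $c=p^{-o(1)}$, condition (1) holds for large $p$. ∎

### Proof of Theorem 3.3

The two terms in (5) are treated separately.

**The term $\sqrt r-1$.** Let $\mathcal B_s$ be the set of vectors with $s$ entries $\pm\sqrt r\lambda$ and all other entries zero. For $\beta\in\mathcal B_s$ and $j\in S$, obtain $\beta^{(j)}$ by setting the $j$th entry to zero. Under $\beta$, the likelihood ratio of $\beta^{(j)}$ to $\beta$ is
$$\ell_j=\exp(\sqrt r\lambda\xi_j-r\lambda^2/2),\qquad \xi_j=-\zeta_jX_j^T\varepsilon .$$
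Write $S'$ for the support of $\beta'$. Then
$$\sum_{\beta\in\mathcal B_s}\sum_{j\in S}\mathbb P_{\beta^{(j)}}[j\in\hat S\subseteq S]\le2\sum_{\beta'\in\mathcal B_{s-1}}\sum_{j\notin S'}\mathbb P_{\beta'}\big[\hat S\setminus S'=\{j\}\big]\le2\alpha|\mathcal B_{s-1}|,$$
because the events in the inner sum are disjoint and each is a false selection. Dividing by $|\mathcal B_s|$ and changing measure gives
$$\mathbb E\Big[1\{\hat S\subseteq S\}\sum_{j\in\hat S}\ell_j\Big]\le\frac{\alpha s}{p-s+1}.$$
On the set $W=\{j\in S:\xi_j\ge w\lambda\}$ we have $\ell_j\ge p^{2w\sqrt r-r}$. Hence
$$\mathbb E\big[1\{\hat S\subseteq S\}\,|\hat S\cap W|\big]\le p^{\,a-1+r-2w\sqrt r+o(1)}. \tag{11}$$

If $r<1$, choose $w<0$ so close to zero that (11) is $o(s)$. Since $\mathbb E|S\setminus W|=o(s)$ and $\mathbb P[\hat S\not\subseteq S]\le\alpha$, conclusion (i) follows.

If $d=\sqrt r-1\in[0,\sqrt a)$, choose $w\in(d,\sqrt a)$. By Lemma A.2, $|W|=p^{a-w^2+o(1)}$ with high probability. The exponent in (11) equals $a-w^2+(\sqrt r-w)^2-1$, which is smaller than $a-w^2$. So with probability at least $1-\alpha-o(1)$, half of $W$ is missed. Letting $w\downarrow d$ gives (ii).

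**The term $2\sqrt{r/v}-\sqrt a$.** We first prove a statement about independent normal means. The prior in its proof is a sparse mixture below the detection boundary of Ingster (1997) and Donoho and Jin (2004).

**Lemma A.4.** *Let $m=p^{a+o(1)}$ and $0<b<\sqrt a$, and let $Z\sim\mathcal N(\theta,I_m)$. Suppose that a possibly randomized set $\hat R$ contains an index with $\theta_j=0$ with probability at most $\alpha$, for every $\theta\in\{0,b\lambda\}^m$. Then at $\theta=(b\lambda,\dots,b\lambda)$ the following hold for every $\epsilon>0$.*

*(a) If $b<\sqrt a/2$, then $\mathbb P[|\hat R|>\epsilon m]\le\alpha+o(1)$.*

*(b) If $b\ge\sqrt a/2$ and $2b-\sqrt a<w<b$, then $\mathbb P[m-|\hat R|<p^{a-w^2-\epsilon}]\le\alpha+o(1)$.*

*Proof.* All expectations are taken at $\theta=(b\lambda,\dots,b\lambda)$. Put $\xi_j=b\lambda-Z_j$. The likelihood ratio for $\theta_j=0$ is $\ell_j=\exp(b\lambda\xi_j-b^2\lambda^2/2)$.

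Consider the prior that sets each $\theta_j$ to zero independently with probability $\delta=p^{h-a}$, where $0<h<a$. Its likelihood ratio is $L=\prod_j(1-\delta+\delta\ell_j)$. The posterior probability that $\hat R$ contains no zero mean is
$$\prod_{j\in\hat R}\Big(1+\frac{\delta\ell_j}{1-\delta}\Big)^{-1}\le\frac1{1+\Lambda},\qquad\text{where }\Lambda=\delta\sum_{j\in\hat R}\ell_j .$$
Averaging the error bound over the prior gives
$$\mathbb E\big[L\,\Lambda/(1+\Lambda)\big]\le\alpha. \tag{12}$$

For $k\in[1,2]$ and $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min\{|x|,x^2\}\le|x|^k$. Also $\mathbb E|\ell_1-1|^k\le2\,\mathbb E\ell_1^k=2p^{b^2k(k-1)}$. Subadditivity of the squared Hellinger distance now gives
$$\mathbb E(\sqrt L-1)^2\le 2m\delta^kp^{b^2k(k-1)}=p^{\,k\{h-(k-1)(a/k-b^2)\}+o(1)}.$$
Suppose that
$$h<(k-1)(a/k-b^2). \tag{13}$$
Then $L\to1$ in probability. By (12), any event on which $\Lambda\to\infty$ uniformly has probability at most $\alpha+o(1)$.

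For (a), take $k=2$ and $b^2<h<a/2-b^2$, which satisfies (13). With high probability, all but $\epsilon m/2$ indices have $\xi_j\ge-\sqrt\lambda$, and hence $\ell_j\ge p^{-b^2-o(1)}$. If in addition $|\hat R|>\epsilon m$, then $\Lambda\ge p^{h-b^2-o(1)}\to\infty$.

For (b), take $k=\sqrt a/b$, for which the right side of (13) is $(\sqrt a-b)^2$. Choose $(b-w)^2<h<(\sqrt a-b)^2$. With high probability, $W=\{j:\xi_j\ge w\lambda\}$ has $p^{a-w^2+o(1)}$ elements, each with $\ell_j\ge p^{2bw-b^2}$. If $\hat R$ omits fewer than $p^{a-w^2-\epsilon}$ indices, it contains half of $W$. Then $\Lambda\ge p^{h-(b-w)^2-o(1)}\to\infty$. ∎

Return to the regression model. Fix any $\beta\in\mathcal B_s$ and any $0<v'<v$. Apply the paving theorem to the off-diagonal part of $\Omega_{SS}$. By (D1) and (D2), for large $p$ it splits $S$ into a bounded number of sets $J$ with $\Omega_{JJ}\succeq v'I$.

For one such $J$, consider the vectors $\beta'$ with $\Pi_{-J}X\beta'=\Pi_{-J}X\beta$. There is exactly one for each value of $\beta'_J$. These vectors need not be sparse, and it is here that validity for all coefficient vectors is used.

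The response $Y$ is the sum of three independent parts: $\Pi_{-J}Y$, the least squares residual, and $(I-\Pi_{-J})X_J\hat\beta_J$. Within the family, the laws of the first two are fixed, and $\hat\beta_J\sim\mathcal N(\beta_J',\Omega_{JJ})$.

We can therefore simulate $Y$ from independent variables $Z_j\sim\mathcal N(\zeta_j\beta_j'/\sqrt{v'},1)$, $j\in J$. To obtain $\hat\beta_J$, add independent $\mathcal N(0,\Omega_{JJ}-v'I)$ noise to $(\sqrt{v'}\zeta_jZ_j)_{j\in J}$. The other two parts are drawn from their fixed laws. Then $\hat R=\hat S\cap J$ satisfies the error bound of Lemma A.4 with $b=\sqrt{r/v'}$, and the point $\theta=(b\lambda,\dots,b\lambda)$ corresponds to $\beta$ itself. The lemma applies to arbitrary sequences of procedures, so its conclusions are uniform in $\beta$.

If $2\sqrt{r/v}<\sqrt a$, choose $v'$ with $b<\sqrt a/2$. Apply part (a) to each $J$ with $|J|\ge s/\log p$. The other sets contain $o(s)$ variables in total. Hence $\mathbb E|\hat S\cap S|\le(\alpha+\epsilon+o(1))s$, which gives (i).

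If $d=2\sqrt{r/v}-\sqrt a\in[0,\sqrt a)$, take $v'$ close to $v$, so that $\sqrt a/2<b<\sqrt a$. Apply part (b) to the largest $J$. As $v'\uparrow v$ we can let $w\downarrow d$, which gives (ii). ∎

### Proof of Proposition 4.1

Put $\mu_2=\sqrt{r/v}$, and let $g_{j2}$ be the second coordinate of $g_j$. By Lemma A.3, with high probability every $j\in S$ has $\zeta_jy_j=\mu_2+\zeta_jg_{j2}+o(1)$ and $\tilde P_j=p^{-y_j^2+o(1)}$.

Thus all but $o(s)$ active variables have $\tilde P_j\ge p^{-\mu_2^2-o(1)}$. By (6), at most $p^{\mu_2^2+o(1)}$ of these are selected. This is $o(s)$ when $r<va$.

Now let $\mu_2^2<2a$. By Lemma A.2, with high probability $p^{a-\mu_2^2/4+o(1)}$ active variables have $\zeta_jg_{j2}\in[-\mu_2,-\mu_2/2]$. Each of them has $\tilde P_j\ge p^{-\mu_2^2/4-o(1)}$. Hence $\sum_{j\in S}\tilde P_j\ge p^{a-\mu_2^2/2-o(1)}$, and (6) rules out $\hat S\supseteq S$. ∎

### Proof of Theorem 5.1

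Both $\mathbb E\Delta_l^2$ and $\mathbb E[\Delta_l^2\mid l\in S]$ are at most $Cs/p$. With high probability, therefore, at most $p^{a+o(1)}$ variables have $|\Delta_l|>1/\log p$, and only $o(s)$ of them are active. By Lemma A.3, every $j$ then satisfies
$$|\tilde S_j|\le p^{1-x_j^2+o(1)}+p^{a+o(1)}.$$
Moreover, all but $o(s)$ active variables have $x_j^2=r(1-1/v_j)+o(1)$ and $y_j^2=r/v_j+o(1)$. For these,
$$|\tilde S_j|\,\tilde P_j\le p^{1-r+o(1)}+p^{a-r/v+o(1)}. \tag{14}$$

If $r>\max\{1,va\}$, both exponents are negative. Since $\max\{1,M\}\le|\tilde S_j|$, the count rule selects these variables. This proves (i).

If $r>1-a$, then (14) gives $P_j^*\le sp^{-\gamma}$ for some $\gamma>0$ and all but $o(s)$ active variables. For large $p$ this is below $\lceil s/2\rceil q'$. The step-up index is then at least $\lceil s/2\rceil$, and all these variables are selected. This proves (ii). ∎

### Proof of Proposition 5.1

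Let $j'$ be the partner of $j$ in its block. For $j\in S$ with $j'\notin S$, obtain $\beta^{(j)}\in\mathcal B_s$ by moving the $j$th entry of $\beta$ to position $j'$. Let $\ell_j$ be the likelihood ratio of $\beta^{(j)}$ to $\beta$.

The map $(\beta,j)\mapsto(\beta^{(j)},j)$ is injective. Under $\beta^{(j)}$, the event $\{j\in\hat S\subseteq S\}$ implies that $j$ is the only false selection. The counting argument that led to (11) gives
$$\mathbb E\Big[1\{\hat S\subseteq S\}\sum_{j\in\hat S,\ j'\notin S}\ell_j\Big]\le\alpha .$$
We have $\|X_j-X_{j'}\|^2=2(1-\tau)$. So with high probability, all but $o(s)$ active variables have $j'\notin S$ and $\ell_j\ge p^{-2(1-\tau)r-o(1)}$. Hence
$$\mathbb E|\hat S\cap S|\le\alpha s+o(s)+p^{2(1-\tau)r+o(1)}.$$
The last term is $o(s)$ if $r<a/(2(1-\tau))=va(1+\tau)/2$. ∎
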